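\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\begin{frontmatter}

\title{Sharp Dependence on the Dimension in the Deep Galerkin Method for the General Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Deep Galerkin Method (DGM) needs no mesh and is intended for high-dimensional problems. However, its convergence theory for the general Stokes equations does not say how the error depends on the dimension $d$. In this article, we bound the velocity and pressure errors of an arbitrary network by the three terms of the objective function. The bounds hold on all Lipschitz domains and for square integrable data. On star-shaped domains the constants are explicit, and those for the $L^2$ velocity error are optimal up to a factor depending only on the eccentricity, uniformly in $d$ and in the coefficients of the equations. The best constant for the boundary term is at least $\sqrt d$ on every domain. It has exact order $\sqrt d$ on the ball and exact order $d$ on the cube, and it is exponentially large on a union of two balls.
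\end{abstract}

\begin{keyword}
general Stokes equations \sep Deep Galerkin Method \sep convergence \sep a posteriori estimate \sep curse of dimensionality
\end{keyword}
\end{frontmatter}

\section{Introduction}

Partial differential equations can seldom be solved in closed form, and the cost of mesh-based methods grows exponentially with the dimension. Deep learning offers another approach. The DGM of Sirignano and Spiliopoulos \cite{SS} and the physics-informed neural networks of Raissi \emph{et al.} \cite{RPK} minimize an objective function $J$, the mean square of the residuals at sampled points. Such a method is reliable in high dimension only if a small value of $J$ forces a small error, with a constant that grows moderately with the dimension.

Li, Yue, Zhang and Duan \cite{LYZD} applied the DGM to the general Stokes equations. Their main result, Theorem 3.2 of \cite{LYZD}, states that the velocity converges in $L^2$ and the pressure in $H^{-1}$ as $J\to0$. It concerns zero boundary data and exactly divergence-free networks, assumes pointwise bounds on the derivatives of the error, and gives no rate. The closest later work is that of Zeinhofer, Masri and Mardal \cite{ZMM}. They bounded the $H^{1/2}$ error of the Stokes velocity and a negative norm of the pressure error by $CJ^{1/2}$. Their argument rests on $H^2$ regularity, and $C$ is not quantified. Mishra and Khan \cite{MK} and Liu \emph{et al.} \cite{LLY} obtained estimates for related flows in dimension at most three after putting a trace norm into the objective function.

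On the analytical side, the Stokes problem with $L^2$ boundary data on Lipschitz domains was solved in \cite{FKV,BS,MW}, and Shen \cite{Shen} obtained estimates uniform in the resolvent parameter. The constants there depend on the dimension in an unspecified way. Explicit bounds for the inf-sup constant of star-shaped domains are discussed in \cite{CD,Zs}, but that constant does not control an $L^2$ boundary residual. To our knowledge, the growth of $C$ with the dimension was not known, even for the ball or the cube.

In this paper we determine that growth. Theorem \ref{thm:main} bounds the velocity and pressure errors on star-shaped domains with explicit constants, and Theorem \ref{thm:lower} gives the corresponding lower bounds for the velocity. On the unit cube, the domain used in the experiments of \cite{LYZD}, Theorem \ref{thm:cube} gives
\[
\|U-u\|\le\frac{\|\alpha U-\nu\Delta U+\nabla P-f\|}{\alpha+\nu\lambda_S}
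+C\|\nabla\cdot U\|+Cd\,\|U-g\|_\Gamma .
\]
Here $(U,P)$ is any network, the norms are root mean squares, $\lambda_S\ge\pi^2d$ is the first Stokes eigenvalue, and $C$ is an absolute constant. The first coefficient is exactly optimal, and the other two are optimal up to the value of $C$. We also remove the extra hypotheses of \cite{LYZD} and the regularity requirement of \cite{ZMM} on every Lipschitz domain (Theorem \ref{thm:lip}). That extension follows rather quickly from \cite{FKV,BS,MW}; the dependence on the dimension is our main contribution.

Section 2 fixes the setting. Section 3 proves the convergence of the objective function and of the network, and then studies the constants. Section 4 treats particular domains, and Section 5 concludes.

\section{Methodology}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain with boundary $\Gamma$ and outer normal $\n$. For $\alpha\ge0$ and $\nu>0$, the general Stokes equations read
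\begin{equation}\label{stokes}
\alpha u-\nu\Delta u+\nabla p=f,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma .
\end{equation}
We assume only that $f\in L^2(\Omega)^d$, $g\in L^2(\Gamma)^d$ and $\int_\Gamma g\cdot\n=0$. Since the DGM samples from probability measures, we normalize all integrals:
\[
(v,w)=\frac1{|\Omega|}\int_\Omega v\cdot w,\quad \|v\|^2=(v,v),\quad
\langle v,w\rangle=\frac1{|\Omega|}\int_\Gamma v\cdot w,\quad
\|v\|_\Gamma^2=\frac1{|\Gamma|}\int_\Gamma|v|^2 .
\]
Thus $\langle v,v\rangle=S\|v\|_\Gamma^2$, where $S=|\Gamma|/|\Omega|$. Vectors and matrices carry the Euclidean norm of their entries.

A \emph{trial pair} is any $\Ub=(U,P)\in H^2(\Omega)^d\times H^1(\Omega)$. With $\G[\Ub]=\alpha U-\nu\Delta U+\nabla P-f$, the objective function of \cite{LYZD} for uniform sampling is
\[
J(\Ub)=\|\G[\Ub]\|^2+\|\nabla\cdot U\|^2+\|U-g\|_\Gamma^2 .
\]
Our upper bounds hold for all trial pairs, hence for networks of any depth with a $C^2$ activation. For density and lower bounds one hidden layer suffices. We fix a bounded nonconstant $\varphi\in C^2(\R)$ and denote by $\mathfrak C$ the set of pairs
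\[
U=\sum_{i=1}^m\beta_i\varphi(\sigma_i\cdot x+c_i),\qquad
P=\sum_{i=1}^m\beta_i'\varphi(\sigma_i'\cdot x+c_i'),
\]
where $m\ge1$, $\beta_i,\sigma_i,\sigma_i'\in\R^d$ and $\beta_i',c_i,c_i'\in\R$.

Let $V=\{v\in H_0^1(\Omega)^d:\nabla\cdot v=0\}$. The minima of $\|\nabla v\|^2/\|v\|^2$ over $H_0^1(\Omega)$ and over $V$ are $\lambda$ and $\lambda_S\ge\lambda$. The Poincar\'e constant $C_P$ is the smallest number with $\|\psi\|\le C_P\|\nabla\psi\|$ for all $\psi\in H^1(\Omega)$ of mean zero. We write $T$ for the inverse of $-\Delta$ with zero boundary values, and $\delta(x)=\operatorname{dist}(x,\Gamma)$. Constants $C_\Omega$ depend only on $\Omega$.

The error $(e,\rho)=(U-u,P-p)$ solves
\begin{equation}\label{err}
\alpha e-\nu\Delta e+\nabla\rho=F,\quad\nabla\cdot e=h\ \text{ in }\Omega,\qquad e=b\ \text{ on }\Gamma,
\end{equation}
with the \emph{residual} $(F,h,b)=(\G[\Ub],\nabla\cdot U,U-g)$. The residual lies in
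\[
Y=\big\{(F,h,b)\in L^2(\Omega)^d\times L^2(\Omega)\times L^2(\Gamma)^d:\ (h,1)=\langle b,\n\rangle\big\}.
\]
Let $Y_0$ be the dense subspace where $b\in H^{1/2}(\Gamma)^d$. For data in $Y_0$, problem \eqref{err} has a unique weak solution in $H^1(\Omega)^d\times L^2(\Omega)/\R$, which depends continuously on the data in $L^2\times L^2\times H^{1/2}$ \cite{GR}.

We prove all upper bounds for data in $Y_0$. The proof of Theorem \ref{thm:lip} shows that the solution map extends continuously from $Y_0$ to $Y$, with values in $H^{1/2}(\Omega)^d\times L^2(\Omega,\delta\,dx)/\R$. This extension defines the solutions of \eqref{stokes} and \eqref{err} for $L^2$ boundary data, and all the bounds pass to the limit.

We use the following known result.

\begin{lemma}[\cite{FKV,BS,MW}]\label{lem:known}
Let $(z,\zeta)\in H^1(\Omega)^d\times L^2(\Omega)$ satisfy $\Delta z=\nabla\zeta$ and $\nabla\cdot z=0$.
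\begin{itemize}
\item[(a)] We have $\|z\|_{H^{1/2}(\Omega)}\le C_\Omega\|z\|_\Gamma$.
\item[(b)] If $z|_\Gamma\in H^1(\Gamma)^d$, the nontangential maximal functions of $\nabla z$ and $\zeta$ belong to $L^2(\Gamma)$. Moreover, $z$, $\nabla z$ and $\zeta$ have nontangential limits almost everywhere. The limit of $z$ is its trace, and the tangential part of the limit of $\nabla z$ is the tangential gradient of the trace.
\end{itemize}
\end{lemma}

These are the $L^2$ Dirichlet and regularity theorems; \cite{MW} covers every $d\ge2$ and arbitrary topology. For data in $H^1(\Gamma)^d$ the solutions constructed there belong to $H^1\times L^2$, so they are the weak solutions. Part (a) extends to all weak solutions by density.

\section{Convergence}

\subsection{Convergence of the objective function}

We first show that $J$ can be made small without any smoothness of the solution.

\begin{thm}\label{thm:dense}
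The residuals of the networks in $\mathfrak C$ are dense in $Y$. In particular, $\inf_{\mathfrak C}J=0$.
\end{thm}

\begin{proof}
By \cite[Theorem 3]{Hornik}, every smooth pair on $\R^d$ is a limit of networks in $C^2(\overline\Omega)$. Since $(f,0,g)\in Y$, it suffices to prove that the triples $(\alpha U-\nu\Delta U+\nabla P,\nabla\cdot U,U|_\Gamma)$, with $U$ and $P$ of class $C_c^\infty(\R^d)$, are dense in $Y$. Suppose that square integrable functions $w,q,\tau$ satisfy
\[
(w,\alpha U-\nu\Delta U+\nabla P)-(q,\nabla\cdot U)+\langle\tau,U\rangle=0
\]
for all such pairs. Extend $w$ and $q$ by zero. Then
\[
\nabla\cdot w=0,\qquad \alpha w-\nu\Delta w+\nabla q=-\tau\,d\Gamma\qquad\text{in }\mathcal D'(\R^d).
\]
By the trace theorem $\tau\,d\Gamma\in H^{-1}(\R^d)^d$. Hence $\Delta w\in H^{-1}(\R^d)^d$ and $w\in H^1(\R^d)^d$. As $w$ vanishes outside $\Omega$, it belongs to $V$, and testing with $w$ gives $w=0$. Then $q$ is constant in $\Omega$ and $\tau=q\n$. The functional defined by $(w,q,\tau)$ therefore vanishes on $Y$, which proves the density.
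\end{proof}

\subsection{Convergence of the neural network to the solution}

The next lemma removes $\alpha$ and $\nu$ from the problem.

\begin{lemma}\label{lem:reduce}
Let $(e,\rho)$ solve \eqref{err} with $(F,h,b)\in Y_0$, and let $(z,\zeta)$ be the weak solution of
\begin{equation}\label{z}
\Delta z=\nabla\zeta,\qquad\nabla\cdot z=h,\qquad z|_\Gamma=b .
\end{equation}
Then $y=e-z$ belongs to $V$ and satisfies
\begin{equation}\label{y}
-\Delta(\nu y)+\nabla(\rho-\nu\zeta)=F-\alpha e .
\end{equation}
Moreover,
\begin{equation}\label{reduce}
\|e\|\le\frac{\|F\|}{\alpha+\nu\lambda_S}+\|z\|,\qquad \|F-\alpha e\|\le\|F\|+\alpha\|z\| .
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the equations gives \eqref{y}, and hence
\begin{equation}\label{yweak}
\alpha(y,v)+\nu(\nabla y,\nabla v)=(F-\alpha z,v),\qquad v\in V.
\end{equation}
Write this as $y=\mathcal R(F-\alpha z)$. The operator $\mathcal R$ is self-adjoint on $L^2(\Omega)^d$ and $0\le\mathcal R\le(\alpha+\nu\lambda_S)^{-1}$. So $I-\alpha\mathcal R$ is a contraction. Now \eqref{reduce} follows from the identities $e=\mathcal RF+(I-\alpha\mathcal R)z$ and $F-\alpha e=(I-\alpha\mathcal R)(F-\alpha z)$.
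\end{proof}

\begin{thm}\label{thm:lip}
For all $\alpha\ge0$, $\nu>0$ and every trial pair,
\[
\|U-u\|+\Big(\frac\nu{\alpha+\nu}\Big)^{1/4}\|U-u\|_{H^{1/2}(\Omega)}
+\frac1{\alpha+\nu}\inf_{c\in\R}\|\delta^{1/2}(P-p-c)\|\le C_\Omega\,\mathcal E,
\]
where $\mathcal E=(\alpha+\nu)^{-1}\|\G[\Ub]\|+\|\nabla\cdot U\|+\|U-g\|_\Gamma$.
\end{thm}

\begin{proof}
Consider any data in $Y_0$, with $\mathcal E=(\alpha+\nu)^{-1}\|F\|+\|h\|+\|b\|_\Gamma$, and put $\bar h=(h,1)$. Let $(z_1,\zeta_1)$ solve \eqref{z} with divergence $h-\bar h$, zero boundary values and $(\zeta_1,1)=0$. Then $\|z_1\|_{H^1}+\|\zeta_1\|\le C_\Omega\|h\|$. Lemma \ref{lem:known}(a) applies to $z_2=z-z_1-\bar hx/d$ and $\zeta_2=\zeta-\zeta_1$, and gives $\|z_2\|_{H^{1/2}}\le C_\Omega\mathcal E$.

The field $z_2$ is biharmonic, so interior estimates yield
\[
\delta(x)^3|\nabla\zeta_2(x)|^2=\delta(x)^3|\Delta z_2(x)|^2
\le C_\Omega\int_{|x'-x|<\delta(x)/2}\frac{|z_2(x')-z_2(x)|^2}{|x'-x|^{d+1}}\,dx' .
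\]
Thus $\|\delta^{3/2}\nabla\zeta_2\|\le C_\Omega\mathcal E$. Apply to $\psi=\zeta_2-c$ the Hardy inequality \cite[Section 8]{Kufner}
\[
\|\delta^{1/2}\psi\|\le C_\Omega\big(\|\delta^{3/2}\nabla\psi\|+\|\delta^{3/2}\psi\|\big).
\]
The part of the last term near $\Gamma$ is absorbed on the left. For a suitable $c$, the rest is bounded by the Poincar\'e inequality on a smooth interior subdomain. Altogether,
\[
\|z\|_{H^{1/2}}+\inf_c\|\delta^{1/2}(\zeta-c)\|\le C_\Omega\mathcal E .
\]

In particular $\|F\|+\alpha\|z\|\le C_\Omega(\alpha+\nu)\mathcal E$. Taking $v=y$ in \eqref{yweak} gives $\|y\|\le C_\Omega\mathcal E$ and $\nu\|\nabla y\|^2\le C_\Omega(\alpha+\nu)\mathcal E^2$. By interpolation, $\|y\|_{H^{1/2}}\le C_\Omega(1+\alpha/\nu)^{1/4}\mathcal E$. Finally, \eqref{y} and \eqref{reduce} give $\inf_c\|\rho-\nu\zeta-c\|\le C_\Omega(\alpha+\nu)\mathcal E$. Adding these bounds proves the theorem.
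\end{proof}

Hardy's inequality on $H^1_0(\Omega)$ gives $\|\rho\|_{H^{-1}}\le C_\Omega\|\delta^{1/2}\rho\|$. So $J\to0$ implies the $L^2\times H^{-1}$ convergence stated in \cite{LYZD}, at the rate $J^{1/2}$. The pressure has to be taken modulo constants, which $J$ does not see. For bounded equicontinuous sequences, uniform convergence follows from the Arzel\`a--Ascoli theorem.

As for the Laplace equation \cite{MZ}, $H^{1/2}$ cannot be replaced by $H^s$ with $s>1/2$. Otherwise Theorem \ref{thm:dense}, with $f=g=0$, would make every $L^2$ boundary field of zero flux the trace of an $H^s$ field.

\subsection{Dependence on the dimension}\label{sec:dim}

In this subsection $\Omega$ is contained in the ball $B_R$ and is star-shaped with respect to every point of the ball $B_r$, both centered at the origin. We then call $\Omega$ \emph{$(r,R)$-star-shaped}. Every convex domain with $B_r\subset\Omega\subset B_R$ is of this kind. Put
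\[
\kappa=\frac Rr,\qquad\Lambda=\frac dr,\qquad L=C_P+\frac Rd,\qquad\chi=1-\gamma^d,
\]
where $\gamma(x)=\inf\{t>0:x\in t\Omega\}$. The weight $\chi$ vanishes on $\Gamma$, and it exceeds $1/2$ on half of the volume of $\Omega$ in every dimension.

Almost everywhere on $\Gamma$ we have $r\le x\cdot\n\le R$ and $\nabla\gamma=\n/(x\cdot\n)$. Also $\langle x,\n\rangle=d$, and $d\|v\|^2=-2(v,x\cdot\nabla v)$ for $v\in H_0^1(\Omega)$. Hence
\begin{equation}\label{geom}
|\nabla\chi|\le\Lambda,\qquad \frac dR\le S\le\frac dr,\qquad a:=\lambda^{-1/2}\le\frac{2R}d .
\end{equation}

We begin with a weighted Poincar\'e inequality. The connection between such inequalities and pressure estimates is known, see \cite{Zs}; what matters here is the size of the constant.

\begin{lemma}\label{lem:ray}
Let $k\in\{0,1\}$, $\psi\in C^1(\Omega)$, $\widetilde\psi(x)=\psi(2^{-1/d}x)$ and $N=\|\chi^{k+1}\nabla\psi\|$. Then
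\[
\|\chi^k(\psi-\widetilde\psi)\|\le\frac{3R}dN,\qquad
\|\nabla\widetilde\psi\|\le2^{k+3/2}N,\qquad
\inf_c\|\chi^k(\psi-c)\|\le3\cdot2^kLN .
\]
\end{lemma}

\begin{proof}
Write $x=t^{1/d}x'$ with $x'\in\Gamma$ and $0<t<1$. Then $dx=d^{-1}(x'\cdot\n)\,d\Gamma\,dt$ and $\chi=1-t$. Fix $x'$ and let $m(s)=(1-s)^{k+1}|\nabla\psi(s^{1/d}x')|$. Integration along the ray gives
\[
(1-t)^k|\psi(x)-\widetilde\psi(x)|\le\frac Rd\int_{t/2}^t\frac{m(s)}{s(1-s)}\,ds
\le\frac Rd\left(\int_{1/2}^1\frac{m(st)}s\,ds+\int_0^t\frac{m(s)}{1-s}\,ds\right).
\]
As an operator on $L^2(0,1)$, the first integral in parentheses has norm at most $\int_{1/2}^1s^{-3/2}ds<1$, by Minkowski's inequality. The second has norm at most $2$, by Hardy's inequality. Integrating over $x'$ proves the first estimate.

On $2^{-1/d}\Omega$ we have $\chi\ge1/2$, so a change of variables gives $\|\nabla\widetilde\psi\|^2\le2\cdot4^{k+1}N^2$. The third estimate follows from the first two and the Poincar\'e inequality for $\widetilde\psi$.
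\end{proof}

Next we study a dual problem. Given $\Phi\in C_c^\infty(\Omega)^d$ with $\|\Phi\|=1$, let $(w,q)\in V\times L^2(\Omega)$ solve $-\Delta w+\nabla q=\Phi$. Let $q_0\in H_0^1(\Omega)$ solve $\Delta q_0=\nabla\cdot\Phi$, and put $H=\Phi-\nabla q_0$ and $\xi=q-q_0$. We fix the constant in $q$ by requiring $(\xi,1)=0$. Since $\nabla q_0$ is an orthogonal projection of $\Phi$,
\begin{equation}\label{dual}
-\Delta w+\nabla\xi=H,\qquad\Delta\xi=0,\qquad\|H\|\le1,\qquad\|q_0\|\le a .
\end{equation}
Define
\begin{equation}\label{K}
M=\sup_\Phi\|\xi\|,\qquad K_1=M+a,\qquad K_2=\Lambda M+7\kappa^2 .
\end{equation}
The boundary estimate below uses Rellich identities of the kind developed for the Stokes system in \cite{FKV}.

\begin{lemma}\label{lem:dual}
We have $\|\chi\nabla\xi\|\le2\Lambda a$, $M\le12\kappa L$ and $\|q\|\le K_1$. There is $\tau\in L^2(\Gamma)^d$ with $S\|\tau\|_\Gamma\le K_2$ such that
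\begin{equation}\label{green}
(\Phi,v)=(\nabla w,\nabla v)-(q,\nabla\cdot v)-\langle\tau,v\rangle,\qquad v\in H^1(\Omega)^d .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the interior estimates.} By \eqref{dual}, $TH=w+T\nabla\xi$. Since $w\in V$, the gradients of the two summands are orthogonal. Hence
\begin{equation}\label{energy}
\|\nabla w\|^2+\|\nabla T\nabla\xi\|^2=\|\nabla TH\|^2\le a^2 .
\end{equation}
Let $G=\nabla\xi$ and $\eta=(\chi-\varepsilon)_+$ with $\varepsilon>0$. As $G$ is harmonic, $(\nabla G,\nabla(\eta^4G))=0$. Therefore
\[
\|\nabla(\eta^2G)\|=\big\||\nabla(\eta^2)|\,G\big\|\le2\Lambda\|\eta G\| .
\]
With \eqref{energy} this gives $\|\eta G\|^2=(\nabla TG,\nabla(\eta^2G))\le2\Lambda a\|\eta G\|$. Letting $\varepsilon\to0$, we get $\|\chi\nabla\xi\|\le2\Lambda a\le4\kappa$. Lemma \ref{lem:ray} with $k=0$ gives $M\le12\kappa L$, and $\|q\|\le K_1$ follows from \eqref{dual}.

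\emph{Step 2: boundary values.} Subtract from $(w,q)$ the whole-space Stokes potential of $\Phi$, which is smooth, and apply Lemma \ref{lem:known}(b). The function $q_0$ is continuous on $\overline\Omega$ and vanishes on $\Gamma$. So $\nabla w$, $q$ and $\xi$ have nontangential limits and nontangential maximal functions $(\cdot)^*$ in $L^2(\Gamma)$. On $\Gamma$,
\[
q=\xi,\qquad \partial_jw=\n_j\,\partial_\n w,\qquad \n\cdot\partial_\n w=\nabla\cdot w=0 .
\]
For $x\in\Gamma$, the points $tx$ approach $x$ nontangentially as $t\uparrow1$, and $|w(tx)|\le(1-t)R(\nabla w)^*(x)$. By the interior gradient estimate for harmonic functions, $(1-t)|\nabla\xi(tx)|$ is at most $C_\Omega\xi^*(x)$ and tends to zero for almost every $x$.

We may therefore integrate each identity below over $t\Omega$ and let $t\uparrow1$ by dominated convergence. Boundary terms containing an undifferentiated $w$ tend to zero. In particular, \eqref{green} holds with $\tau=\partial_\n w-\xi\n$, first for smooth $v$ and then by density.

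\emph{Step 3: the boundary estimate.} Put
\[
I_w^2=\langle(x\cdot\n)\partial_\n w,\partial_\n w\rangle,\qquad I_\xi^2=\langle(x\cdot\n)\xi,\xi\rangle .
\]
The field $w'=(x\cdot\nabla)w$ is divergence free. With summation over repeated indices,
\[
2H\cdot w'+(d-2)|\nabla w|^2=\partial_j\big(x_j|\nabla w|^2-2\,\partial_jw\cdot w'+2\xi w'_j\big).
\]
On $\Gamma$ the normal component of the field in parentheses is $-(x\cdot\n)|\partial_\n w|^2$. By \eqref{energy} and \eqref{geom},
\[
I_w^2=-2(H,w')-(d-2)\|\nabla w\|^2\le2Ra\le4R^2/d .
\]
Since $\nabla\cdot w=0$, we have $x\cdot\nabla\xi=x\cdot H+\Delta(x\cdot w)$. As $\xi$ is harmonic, it follows that
\[
\nabla\cdot\big(\xi^2x-2\xi\nabla(x\cdot w)+2(x\cdot w)\nabla\xi\big)=d\,\xi^2+2\xi\,x\cdot H .
\]
We integrate and use $|x|\le\kappa\,x\cdot\n$ on $\Gamma$:
\[
I_\xi^2=d\|\xi\|^2+2(\xi,x\cdot H)+2\langle\xi,x\cdot\partial_\n w\rangle
\le\Big(\sqrt d\,M+\frac R{\sqrt d}\Big)^2+2\kappa I_wI_\xi .
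\]
Thus $I_\xi\le\sqrt d\,M+R/\sqrt d+2\kappa I_w$, and
\[
S\|\tau\|_\Gamma=\sqrt{S\langle\tau,\tau\rangle}\le\frac{\sqrt d}r(I_w+I_\xi)\le\Lambda M+\kappa+6\kappa^2\le K_2 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
Let $\Omega$ be $(r,R)$-star-shaped. For every trial pair put
\[
Z=K_1\|\nabla\cdot U\|+K_2\|U-g\|_\Gamma .
\]
Then, for all $d\ge2$, $\alpha\ge0$ and $\nu>0$,
\begin{align}
\|U-u\|&\le\frac{\|\G[\Ub]\|}{\alpha+\nu\lambda_S}+Z,\label{vel}\\
\inf_c\|\chi(P-p-c)\|&\le K_1\|\G[\Ub]\|+\nu\|\nabla\cdot U\|+\Big(\alpha K_1+144\,\nu\frac{d^2L}{r^2}\Big)Z .\label{pre}
\end{align}
The constants satisfy
\begin{equation}\label{bounds}
\lambda_S\ge\frac{d^2}{4R^2},\qquad K_1\le14\kappa L,\qquad K_2\le19\kappa\frac{dL}r .
\end{equation}
If $\Omega$ is convex, then $L\le1.14R$, $K_1\le16\kappa R$ and $K_2\le22\kappa^2d$.
\end{thm}

\begin{proof}
The bounds \eqref{bounds} follow from \eqref{geom}, \eqref{K} and Lemma \ref{lem:dual}, because $a\le2L$ and $\kappa\le\Lambda L$. For convex domains we add the Payne--Weinberger inequality $C_P\le\operatorname{diam}(\Omega)/\pi$ \cite{PW,Beb}.

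Let $(z,\zeta)$ solve \eqref{z}. Since $w\in V$, we have $(\nabla w,\nabla z)=0$. So \eqref{green} gives
\[
(\Phi,z)=-(q,h)-\langle\tau,b\rangle\le K_1\|h\|+K_2\|b\|_\Gamma=Z .
\]
Hence $\|z\|\le Z$, and \eqref{vel} follows from \eqref{reduce}.

We turn to the pressure. By density, the estimate for $q$ in Lemma \ref{lem:dual} holds modulo constants for all forces in $L^2(\Omega)^d$. Applied to \eqref{y}, it gives
\begin{equation}\label{p1}
\inf_c\|\rho-\nu\zeta-c\|\le K_1(\|F\|+\alpha Z).
\end{equation}
Now put $\omega_{ij}=\partial_jz_i-\partial_iz_j$ and $G=\nabla(\zeta-h)$. By \eqref{z}, $G_i=\partial_j\omega_{ij}$, and both $\omega$ and $\zeta-h$ are harmonic. Let $\eta=(\chi-\varepsilon)_+$ and $W=\|\eta\omega\|/\sqrt2$. The matrix $\omega$ is skew, so $|\omega v|\le|\omega||v|/\sqrt2$ for $v\in\R^d$. The matrix $\nabla G$ is symmetric. Integration by parts therefore gives
\[
\|\eta^2G\|^2=-4(\eta^3\omega\nabla\eta,G)\le4\Lambda W\|\eta^2G\|,
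\]
and then
\[
W^2=(\eta^2\omega_{ij},\partial_jz_i)=-(\eta^2G,z)-2(\eta\,\omega\nabla\eta,z)\le6\Lambda W\|z\| .
\]
Letting $\varepsilon\to0$, we obtain $\|\chi^2G\|\le24\Lambda^2Z$. Lemma \ref{lem:ray} with $k=1$ yields
\[
\inf_c\|\chi(\zeta-h-c)\|\le144L\Lambda^2Z .
\]
Together with \eqref{p1}, this proves \eqref{pre}.
\end{proof}

\subsection{Optimality of the constants}

Fix $\Omega,\alpha,\nu,f$ and $g$. We call a triple of nonnegative numbers $(A_0,A_1,A_2)$ \emph{admissible} if
\[
\|U-u\|\le A_0\|\G[\Ub]\|+A_1\|\nabla\cdot U\|+A_2\|U-g\|_\Gamma\qquad\text{for all }\Ub\in\mathfrak C .
\]

\begin{thm}\label{thm:lower}
On every bounded connected Lipschitz domain, an admissible triple satisfies
\[
A_0\ge\frac1{\alpha+\nu\lambda_S},\qquad A_1\ge C_P,\qquad A_2\ge\sqrt d .
\]
If $\Omega$ is $(r,R)$-star-shaped, then also
\[
A_1\ge\frac L{2\kappa},\qquad A_2\ge\frac{dL}{4R}.
\]
Thus the first coefficient in \eqref{vel} is optimal, and the bounds \eqref{bounds} for the other two are optimal up to the factors $28\kappa^2$ and $76\kappa^2$.
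\end{thm}

\begin{proof}
By Theorems \ref{thm:dense} and \ref{thm:lip}, the inequality $\|e\|\le A_0\|F\|+A_1\|h\|+A_2\|b\|_\Gamma$ holds for all data in $Y$. If $F$ is a first Stokes eigenfunction and $h=b=0$, then $e=F/(\alpha+\nu\lambda_S)$. This gives the bound for $A_0$.

For $\psi\in H^1(\Omega)$ the divergence theorem, extended to $Y$ by continuity, reads
\[
(e,\nabla\psi)=\langle b\cdot\n,\psi\rangle-(h,\psi).
\]
Take $F=b=0$ and let $h=\psi$ be a first nonconstant Neumann eigenfunction. Then $\|\psi\|^2\le A_1\|\psi\|\|\nabla\psi\|$, so $A_1\ge C_P$.

Next let $\psi$ be nonconstant with mean zero on $\Gamma$, and take $F=h=0$, $b=\psi\n$. The same identity gives
\begin{equation}\label{steklov}
A_2\ge\frac{S\|\psi\|_\Gamma}{\|\nabla\psi\|}.
\end{equation}
If $\bar x$ is the barycenter of $\Gamma$, then $d=\langle x-\bar x,\n\rangle\le S\|x-\bar x\|_\Gamma$. So one of the functions $\psi=x_i-\bar x_i$ gives $A_2\ge\sqrt d$.

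Now let $\Omega$ be $(r,R)$-star-shaped. Apply the Poincar\'e inequality to the coordinates. A ball has the least moment of inertia among sets of given volume, and $|\Omega|\ge|B_r|$. Hence
\begin{equation}\label{CPlow}
C_P\ge\frac r{\sqrt{d+2}}\ge\frac rd .
\end{equation}
It follows that $L\le2\kappa C_P\le2\kappa A_1$.

If $dC_P<4R$, then $dL/(4R)<5/4<\sqrt d\le A_2$. Suppose instead that $dC_P\ge4R$. Scale the Neumann eigenfunction so that $\|\nabla\psi\|=1$, and add a constant to make its mean on $\Gamma$ zero. Then $\|\psi\|\ge C_P$, and
\[
RS\|\psi\|_\Gamma^2\ge\langle(x\cdot\n)\psi,\psi\rangle\ge d\|\psi\|^2-2R\|\psi\|\ge\tfrac12dC_P^2 .
\]
By \eqref{steklov} and \eqref{geom}, $A_2\ge dC_P/(\sqrt2R)$. In this case $L\le5C_P/4$, so again $A_2\ge dL/(4R)$.
\end{proof}

\section{Examples}

We now evaluate the constants on particular domains. Table \ref{tab} collects the results, which hold for all $\alpha$ and $\nu$.

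\begin{table}[ht]
\centering
\caption{The best coefficients in the $L^2$ velocity estimate, up to absolute factors.}\label{tab}
\begin{tabular}{lcc}
\hline
Domain & $\|\nabla\cdot U\|$ & $\|U-g\|_\Gamma$\\ \hline
unit ball & $d^{-1/2}$ & $d^{1/2}$\\
unit cube & $1$ & $d$\\
union of two balls & at least $(21/20)^{d/4}$ & at least $d\,(21/20)^{d/4}$\\ \hline
\end{tabular}
\end{table}

\subsection{The unit ball}

Here $r=R=1$. A Neumann eigenfunction of angular degree at least one has eigenvalue at least $d-1$. The gradient of a nonconstant radial one vanishes on $\Gamma$, so its eigenvalue is at least $\lambda\ge d^2/4\ge d-1$. Thus $C_P\le(d-1)^{-1/2}$ and $L\le3/\sqrt{2d}$. Theorem \ref{thm:main} gives
\[
\|U-u\|\le\frac{\|\G[\Ub]\|}{\alpha+\nu\lambda_S}+\frac{30}{\sqrt d}\|\nabla\cdot U\|+41\sqrt d\,\|U-g\|_\Gamma .
\]
By Theorem \ref{thm:lower} and \eqref{CPlow}, the last two coefficients cannot be smaller than $(d+2)^{-1/2}$ and $\sqrt d$.

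For $\alpha=0$, the coefficient of $\|U-g\|_\Gamma$ in \eqref{pre} is $O(\nu d^2)$. This order is also optimal. Let $\mathbf e_1$ be the first coordinate vector. The pair
\[
e=x_1x+\tfrac{d+1}2(1-|x|^2)\mathbf e_1,\qquad\rho=-\nu(d-1)(d+2)x_1
\]
solves \eqref{err} with $F=h=0$ and $\|b\|_\Gamma^2=1/d$, while
\[
\inf_c\|\chi(x_1-c)\|^2=\frac1d\int_0^1(1-t)^2t^{2/d}\,dt\ge\frac1{12d}.
\]

\subsection{The unit cube}

Let $\Omega=(0,1)^d$. We apply Section \ref{sec:dim} with the center $x_*$ of the cube in place of the origin. Then
\[
r=\tfrac12,\qquad R=\tfrac12\sqrt d,\qquad\kappa=\sqrt d,\qquad\Lambda=S=2d,\qquad a=\frac1{\pi\sqrt d},\qquad C_P=\frac1\pi .
\]
Since $\kappa$ is unbounded, \eqref{bounds} loses a factor $\sqrt d$. We remove it by a separate estimate for the low frequencies of the dual pressure.

Let $\mu=\varepsilon\sqrt d$, where $\varepsilon>0$. Denote by $X_i$ the span of the functions
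\[
y(x_i)\prod_{j\ne i}\cos(\pi k_jx_j),\qquad y\in L^2(0,1),\quad k_j\in\mathbb N_0,\quad\pi^2\sum_{j\ne i}k_j^2\le\mu^2 .
\]
The norm of $T$ on $L^2(\Omega)$ has order $d^{-1}$, but on these spaces it is much smaller.

\begin{lemma}\label{lem:heat}
There are absolute constants $\varepsilon_0,C_1>0$ such that $\|Tv\|\le C_1d^{-2}\|v\|$ whenever $\varepsilon\le\varepsilon_0$ and $v\in X_i$.
\end{lemma}

\begin{proof}
Let $D_t$ be the Dirichlet heat semigroup on $(0,1)$, and let $0<t\le1$. For $y\in H^1(0,1)$ with sine coefficients $\hat y_j=\sqrt2\int_0^1y(s)\sin(\pi js)\,ds$, consider the nonnegative quadratic form
\[
Q(y)=\|y\|^2-\|D_ty\|^2=\sum_{j\ge1}\big(1-e^{-2\pi^2j^2t}\big)\hat y_j^2 .
\]
All constants in this proof are absolute. The function $1$ has coefficients $2\sqrt2/(\pi j)$ for odd $j$. Summing over odd $j\ge t^{-1/2}$ gives $Q(1)\ge2c_0\sqrt t$ with $c_0>0$.

Let $\bar y$ be the mean of $y$. Since $|y-\bar y|\le\|y'\|$, integration by parts bounds the coefficients of $y-\bar y$ by $2\|y'\|/j$. Hence
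\[
Q(y-\bar y)\le C\|y'\|^2\sum_{j\ge1}\min(t,j^{-2})\le C\sqrt t\,\|y'\|^2 .
\]
We also have $Q(y)\ge\frac12\bar y^2Q(1)-Q(y-\bar y)$ and $\bar y^2\ge\|y\|^2-\|y'\|^2$. Therefore
\begin{equation}\label{oneD}
\|D_ty\|^2\le(1-c_0\sqrt t)\|y\|^2+C_0\sqrt t\,\|y'\|^2 .
\end{equation}

On cosine polynomials the right side of \eqref{oneD} is a diagonal form. Its eigenvalue at $\cos(\pi ks)$ is at most $\exp\big(\sqrt t(C_0\pi^2k^2-c_0)\big)$. Inequalities between nonnegative quadratic forms are preserved by tensor products. We use \eqref{oneD} in the variables $x_j$, $j\ne i$, and the contractivity of $D_t$ in $x_i$. If $C_0\varepsilon^2\le c_0/4$, this gives
\[
\|D_t^{\otimes d}v\|^2\le\exp\big(\sqrt t\,(C_0\mu^2-c_0(d-1))\big)\|v\|^2\le e^{-c_0d\sqrt t/4}\|v\|^2,\qquad v\in X_i .
\]
For $t\ge1$ we use $\|D_t^{\otimes d}v\|\le e^{-\pi^2dt}\|v\|$. Since $T=\int_0^\infty D_t^{\otimes d}\,dt$, we obtain
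\[
\|Tv\|\le\Big(\frac{128}{c_0^2d^2}+e^{-\pi^2d}\Big)\|v\|\le C_1d^{-2}\|v\| .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:cube}
There is an absolute constant $C$ such that \eqref{vel} and \eqref{pre} hold on $(0,1)^d$ with $K_1\le C$ and $K_2\le Cd$. Conversely, every admissible triple has $A_1\ge1/\pi$ and $A_2\ge d/\sqrt3$. Consequently, the best constant $K$ in $\|U-u\|\le KJ(\Ub)^{1/2}$ is comparable to
\[
d+\frac1{\alpha+\nu\lambda_S},
\]
uniformly in $d\ge2$, $\alpha\ge0$ and $\nu>0$.
\end{thm}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:lower} and from \eqref{steklov}, since $\|x_1-\frac12\|_\Gamma^2\ge1/12$. They apply to $K$ because $(K,K,K)$ is admissible. By \eqref{K}, it remains to bound the function $\xi$ of \eqref{dual} in $L^2$ by an absolute constant. Fix
\[
\varepsilon=\min\big\{\varepsilon_0,\ \tfrac13,\ (162C_1)^{-2}\big\}.
\]

\emph{Step 1: high frequencies.} Let $\psi$ be the orthogonal projection of $\xi$ onto the span of the functions $\prod_j\cos(\pi k_jx_j)$ with $\pi|k|\le\mu$. By Lemma \ref{lem:dual}, $\|\chi\nabla\xi\|\le4\sqrt d/\pi$. Lemma \ref{lem:ray} then gives $\|\xi-\widetilde\xi\|\le2$ and $\|\nabla\widetilde\xi\|\le4\sqrt d$. Hence
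\begin{equation}\label{high}
\|\xi-\psi\|\le\|\xi-\widetilde\xi\|+\mu^{-1}\|\nabla\widetilde\xi\|\le2+4/\varepsilon .
\end{equation}
We may assume $\psi\ne0$. As $\psi$ has mean zero, there is a cosine polynomial $\phi$ with the same frequencies such that $-\Delta\phi=\psi$. It satisfies $\|\nabla\phi\|\le\|\psi\|$ and $\sum_i\|\partial_i^2\phi\|^2\le\|\psi\|^2$. Put $v=T\nabla\phi\in(H^2\cap H_0^1)(\Omega)^d$. Since $\psi$ and $\partial_i\phi$ belong to $X_i$, Lemma \ref{lem:heat} gives
\begin{equation}\label{small}
\|v\|\le C_1d^{-2}\|\psi\|,\qquad\|T\psi\|\le C_1d^{-2}\|\psi\| .
\end{equation}

\emph{Step 2: a lower bound for $(\psi,T\psi)$.} We have $\nabla\cdot\big((x-x_*)\chi\big)=d(2\chi-1)$. Multiply by $\psi^2$, integrate by parts and use $\|\nabla\psi\|\le\mu\|\psi\|$. This gives
\[
2(\chi\psi,\psi)\ge\Big(1-\frac{2R\mu}d\Big)\|\psi\|^2=(1-\varepsilon)\|\psi\|^2\ge\tfrac23\|\psi\|^2 .
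\]
Moreover, $\chi\psi\in H_0^1(\Omega)$ and $\|\nabla(\chi\psi)\|\le(2d+\mu)\|\psi\|\le3d\|\psi\|$. Therefore
\begin{equation}\label{coer}
(\psi,T\psi)\ge\frac{(\psi,\chi\psi)^2}{\|\nabla(\chi\psi)\|^2}\ge\frac{\|\psi\|^2}{81d^2}.
\end{equation}

\emph{Step 3: $\nabla\cdot v$ is close to $-T\psi$.} In this step repeated indices are not summed. The function $E=\nabla\cdot v+T\psi$ belongs to $H^1(\Omega)$ and is harmonic. On the pair of faces $\Gamma_i=\{x_i=0\text{ or }1\}$ its trace is $\partial_iv_i$, because $T\psi$ and the tangential derivatives of $v$ vanish there.

The function $\partial_i\phi$ is a sum over $1\le j\le\mu/\pi$ of terms $\sin(\pi jx_i)\phi_{ij}$, with $\phi_{ij}$ independent of $x_i$. Each term lies in $X_i$, and $T$ maps it to a term $\sin(\pi jx_i)v_{ij}$ with $v_{ij}$ independent of $x_i$. Applying Lemma \ref{lem:heat} to each term gives $\|\partial_iv_i\|\le C_1d^{-2}\|\partial_i^2\phi\|$. The Cauchy--Schwarz inequality in $j$ gives $\int_{\Gamma_i}|\partial_iv_i|^2\le(4\mu/\pi)\|\partial_iv_i\|^2$. Summing over $i$, we find
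\begin{equation}\label{Ebd}
\langle E,E\rangle\le\frac{4\mu}\pi C_1^2d^{-4}\|\psi\|^2 .
\end{equation}

We pass to the interior by Fichera's classical duality argument. Let $y=TE\in H^2\cap H_0^1$. Since $E$ is harmonic, $\|E\|^2=-\langle E,\partial_\n y\rangle$. On almost every segment parallel to the $x_i$ axis, $\partial_iy$ has mean zero and so vanishes at some point. Integrating $\partial_i(\partial_iy)^2$ from that point to both ends gives
\[
\langle\partial_\n y,\partial_\n y\rangle\le2\sum_i\|\partial_iy\|\|\partial_i^2y\|\le2\|\nabla y\|\|\Delta y\|\le2a\|E\|^2 .
\]
The middle inequality uses $\sum_i\|\partial_i^2y\|^2\le\|\Delta y\|^2$, which follows from the sine expansion. Thus $\|E\|^2\le2a\langle E,E\rangle$. Since $8a\mu/\pi=8\varepsilon/\pi^2\le\varepsilon$, estimate \eqref{Ebd} yields
\begin{equation}\label{E}
\|E\|\le C_1\sqrt\varepsilon\,d^{-2}\|\psi\|\le\frac{\|\psi\|}{162d^2}.
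\end{equation}

\emph{Step 4: conclusion.} Test \eqref{dual} with $v$. The viscous term vanishes, because $(\nabla w,\nabla v)=(w,\nabla\phi)=0$. We are left with $(\xi,T\psi-E)=(H,v)$, that is,
\[
(\psi,T\psi-E)=(H,v)-(\xi-\psi,T\psi-E).
\]
By \eqref{coer} and \eqref{E}, the left side is at least $\|\psi\|^2/(162d^2)$. By \eqref{high}, \eqref{small} and \eqref{E}, the right side is at most $C_1(5+8/\varepsilon)d^{-2}\|\psi\|$. Hence $\|\psi\|\le162C_1(5+8/\varepsilon)$. With \eqref{high}, this bounds $M$ by an absolute constant.
\end{proof}

Theorem \ref{thm:cube} shows how to weight the objective function on the cube. A weight of order $d^2$ on $\|U-g\|_\Gamma^2$ gives a velocity bound whose constant does not grow with $d$, and no weight of smaller order does.

It also turns dimension-free approximation rates into error rates, by the sampling argument of Maurey and Barron \cite{Barron}. Let $\varphi=\cos$. Suppose that $u=\mathbb E[\beta\cos(\sigma\cdot x+c)]$ and $p=\mathbb E[\beta'\cos(\sigma'\cdot x+c')]$ for random parameters with $\mathbb E|\beta'|<\infty$ and
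\[
\mathcal B^2=\mathbb E\Big[\big((\alpha+\nu|\sigma|^2)|\beta|+|\sigma'||\beta'|\big)^2+(1+|\sigma|^2)|\beta|^2\Big]<\infty .
\]
The average of $m$ independent copies is a network whose residual has mean zero and variance at most $\mathcal B^2/m$. So some network of width $m$ has $J\le\mathcal B^2/m$. Every trial pair that reaches this value satisfies
\[
\|U-u\|\le C\Big(d+\frac1{\alpha+\nu d}\Big)\frac{\mathcal B}{\sqrt m}.
\]

\subsection{The driven cavity flow}

On the unit cube let $f=0$, let $g=\mathbf e_1$ on the face $x_d=1$, and let $g=0$ on the other faces. This flow is computed in \cite{LYZD} for $d=2,3$. Since $g\notin H^{1/2}(\Gamma)^d$, it has no solution in $H^1$; see \cite{DGL} for its finite element analysis. It thus lies outside the hypotheses of the convergence theorems in \cite{LYZD,ZMM,MK}. Our results apply, because $g$ is bounded and tangential. By Theorem \ref{thm:dense} there are networks with $J\to0$, and every such sequence converges with the bounds of Theorems \ref{thm:lip} and \ref{thm:cube}.

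\subsection{A union of two balls}

Let $\Omega$ be the union of the balls of radius $2$ centered at $\pm\mathbf e_1$. It is $(1,3)$-star-shaped in every dimension. The function $\psi=\max\{-1,\min\{1,2x_1\}\}$ has mean zero. Its gradient has length $2$ for $|x_1|<1/2$ and vanishes elsewhere. In that slab the sections of $\Omega$ are balls of squared radius at most $15/4$. In the two slabs $|x_1\pm1|<1/4$ we have $\psi^2=1$, and the squared radius is at least $63/16$. Therefore
\[
C_P^2\ge\frac14\Big(\frac{21}{20}\Big)^{(d-1)/2}.
\]
By Theorem \ref{thm:lower}, every admissible triple has $A_1\ge C_P$ and $A_2\ge dC_P/12$. So the constants grow exponentially with $d$, although the eccentricity is fixed.

\section{Conclusions}

We have shown that the objective function of the DGM controls the error for the general Stokes equations on every Lipschitz domain, with no structural assumption on the network. On star-shaped domains of bounded eccentricity, the Poincar\'e constant determines how the best constants for the $L^2$ velocity error grow with the dimension. The exact orders are also found for the cube.

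Some questions remain. For general star-shaped domains, our upper and lower bounds differ by a factor of order $\kappa^2$. The absolute constant for the cube is large, and we have not tracked the dimension in the $H^{1/2}$ estimate. Finally, as in \cite{LYZD}, the results concern the value of $J$. They do not address its estimation from finitely many samples or the convergence of the training algorithm.

\end{document}
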